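# The Price of Parameterless Recall Guarantees in k-Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

PUFFINN answers $k$-nearest neighbor queries with a quality guarantee and without being tuned to the query. We ask how closely such an index can match an LSH search that is tuned to each query. We count hash evaluations and distance computations.

Suppose each true neighbor must be returned with probability $1-\delta$, where $\delta\le1/4$. PUFFINN's running time is bounded in terms of a tuned search with failure probability $\delta/k$. We show that no index using MinHash as a black box satisfies this bound with $(\delta+12\delta^2)/k$ instead. Among such indexes, PUFFINN's stopping rule is optimal up to a constant factor for every rational profile of collision probabilities with sum at most $1/4$, against the worst dataset with that profile.

The weaker guarantee of expected recall $1-\delta$ has a much higher price. For $\delta\le1/2$ and integer $\delta k\ge2$, every black-box index is $\Omega(\delta k)$ times slower than tuned search on some query. A new stopping rule matches this at any fixed depth, given unlimited repetitions. On the unit sphere with $k=n^{\kappa}$, $\kappa\le1/8$, the gap is $k^{1-o(1)}$ for every data-independent index that scans whole lists and uses space $n^{3/2+o(1)}$.

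## 1 Introduction

### 1.1 Our results

The PUFFINN index of Aumüller, Christiani, Pagh and Vesterli [1] asks its user only for a memory budget and a failure probability $\delta$. It builds $L$ tries of depth $K$ from locality-sensitive hashing (LSH) and searches them until a stopping rule fires. Its authors prove [1, Lemma 4] that, with probability $1-\delta$, a query takes expected time

$$O\big(OPT(L,K,k,\delta/k)+L(K+k)\big),\tag{1}$$

where $OPT$ is the cost of a search tuned to the query. They regard this bound as conservative, and it leaves three possible sources of loss:

- The tuned search must reach failure probability $\delta/k$, while PUFFINN only promises $\delta$.
- The stopping rule looks only at the $k$-th best candidate.
- The tuned search must protect every neighbor, although quality is measured by recall.

We determine how much can be recovered in each case. Our contributions are the following.

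1. We give a stopping rule for expected recall $1-\delta$. For integer $\delta k$, fixed depth and unlimited tries, its expected time is $O(\delta k)$ times that of tuned search with the same recall (Section 3). The ratio of PUFFINN is unbounded in this setting.
2. We show that $\delta/k$ in (1) cannot be replaced by $(\delta+12\delta^2)/k$, for $\delta\le1/4$ and $k\ge2$, by any black-box index that protects every neighbor (Section 5.1).
3. We determine the black-box cost of protecting every neighbor, for $\delta\le 1/4$ and each rational profile of collision probabilities with sum at most $1/4$. The stopping rule of PUFFINN attains it up to a constant factor (Section 5.1).
4. We show that the factor $\delta k$ in item 1 is optimal for black-box indexes when $\delta\le1/2$. If the tuned search must exceed the recall target by $\epsilon$, where $\epsilon k$ is an integer below $\delta k/2$, the optimal factor is $\Theta(\delta/(\epsilon+1/k))$ (Section 5.2).
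5. We prove a gap of $k^{1-o(1)}$ against cross-polytope LSH on the sphere, for $k=n^\kappa$ with $\kappa\le1/8$. It holds for data-independent list indexes with space $n^{3/2+o(1)}$, even if they inspect the query freely (Section 5.3).

A black-box index may preprocess the data without limit, but accesses the query only through hash evaluations and distance computations. This is the natural model for an index that works with any LSH family.

The reason for the linear gap is that a tuned search can gamble. If $\delta k$ neighbors form a cluster, a $1/(\delta k)$ chance of hitting it is worth one neighbor in expectation. An untuned index cannot stop equally early, because the unseen cluster might consist of only two points.

### 1.2 Related work

LSH is due to Indyk and Motwani [9], and the LSH forest to Bawa et al. [5]. We discuss only work on stopping rules and on the models used here.

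**Adaptive query algorithms.** The idea behind PUFFINN's rule goes back to Dong et al. [8]. Ahle et al. [2] adapt the search depth when the radius is known. Christiani, Pagh and Thorup [7] match tuned search up to constant factors for $k=1$ and $\delta=1/n$, and handle larger $k$ by requiring $O(\log k)$ confirmations per candidate. We know of no earlier lower bound on the dependence on $k$ in these comparisons.

**Per-query guarantees.** Loh and Lee [11] give recall guarantees using randomly rotated codes. They show that Markov's inequality for the number of missed neighbors can be tight on duplicates. They also prove worst-case lower bounds in a probe model and under SETH. Our bounds are instead relative to the tuned cost of the same query.

**Models and techniques.** Our black-box model extends the distance-oracle model of Krauthgamer and Lee [10] with hash evaluations. Section 5.3 uses an adaptive form of the list-of-points model of Andoni et al. [4] and follows their use of hypercontractivity. The inequality behind Lemma 3 is of Rüger's type [13]. Using a fresh second sample after a pilot is Stein's idea [14]. Lemma 7 uses the standard second-moment method for mixtures [15].

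## 2 Preliminaries

### 2.1 Problem Definition

A dataset $S$ consists of $n$ labeled points, which may coincide. Given a query $q$, order them as $x_1,x_2,\dots$ by distance, breaking ties by a fixed rule. An index returns $k$ points.

**Definition 1.** An index has the *per-neighbor guarantee* if, for every query, each of $x_1,\dots,x_k$ is returned with probability at least $1-\delta$. It has the *recall guarantee* if, for every query, it returns at least $(1-\delta)k$ of these points in expectation.

PUFFINN has the first guarantee, which implies the second. When discussing recall we assume that $\Delta=\delta k$ is an integer with $1\le\Delta<k$, and we put $m=k-\Delta$.

### 2.2 Locality-Sensitive Hashing

Let $p(q,x)=\Pr[h(q)=h(x)]$ for a random $h$ from the LSH family. This probability is non-increasing in the distance and, as in [1], can be computed from it. The numbers $p_s=p(q,x_s)$ form the *profile* of $q$. We assume $p_k>0$.

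An LSH forest has $L$ independent tries of depth $K$. The bucket $S_{i,j}(q)$ holds the points that agree with $q$ on the first $i$ hash functions of trie $j$. *Time* means the number of hash evaluations and distance computations, so bookkeeping is free. Reading one bucket at depth $i$ has expected cost $C(i)=i+\sum_s p_s^i$.

A *tuned search* knows the profile and reads $j$ buckets at a depth $i$. For integers $1\le u\le\Delta$ define

$$OPT(L,K,k,\delta)=\min\{jC(i): e^{-jp_k^i}\le\delta\},$$

$$REC_u(L,K)=\min\Big\{jC(i):\sum_{s\le k}e^{-jp_s^i}\le\Delta+1-u\Big\}.$$

Both minima range over integers $0\le i\le K$ and $1\le j\le L$. Up to rounding, the first is the benchmark of [1], where the inequality involving $L$ is printed in reverse. The second asks for expected recall $1-\delta+(u-1)/k$.

Let $j_u$ be the least $j$ that satisfies the second constraint at depth 1. Statements about depth 1 apply to any fixed depth by concatenating hash functions.

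**Definition 2.** A *black-box index* may preprocess $S$, together with its values under independent hash functions $h_1,h_2,\dots$, using unlimited time and space. It accesses $q$ only by evaluating some $h_j(q)$ or computing the distance from $q$ to a data point. Hash values are opaque: values of the same function can only be tested for equality.

This covers forests, pooling, tensoring, LSH sketches, bucket counts, and graph search over the data points.

## 3 Data Structure

### 3.1 The stopping rule of PUFFINN

PUFFINN reads the buckets in the order $i=K,\dots,0$ and, within each depth, $j=1,\dots,L$. It stops when $j\,p(q,y)^i\ge\ln(1/\delta)$, where $y$ is the $k$-th closest point seen. The relevant measure of a profile turns out to be

$$T=\min\Big\{t:\ \sum_{s\le r}e^{-tp_s}\le\delta(r-k+1)\ \text{ for some }r\ge k\Big\}.$$

For example, if $k+w-1$ points have collision probability $p$ and all others have 0, then $T=\frac1p\ln\frac{k+w-1}{\delta w}$.

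**Lemma 3.** *Let $\delta\le1/4$. At depth 1 with unlimited tries, PUFFINN takes expected time $O(T\cdot C(1))$.*

*Proof.* Take the least $r$ that works for $t=T$. Minimality gives $e^{-Tp_r}\le\delta$, and in particular $T\ge1$. For an integer $a\ge1$, the first $\lceil aT\rceil$ tries miss at most $\delta^a(r-k+1)$ of $x_1,\dots,x_r$ in expectation. By Markov's inequality they find $k$ of these points with probability at least $1-\delta^a$. In that case the rule fires. So the expected number of tries is $O(T)$, and Wald's identity gives the time bound. ∎

The rule always needs at least $\ln(1/\delta)/p_k$ tries. If $\Delta\ge2$, then $j_1$ stays bounded as $p_k\to0$ with $p_1,\dots,p_{k-1}$ fixed. Hence PUFFINN has no bounded ratio to a search tuned for recall.

### 3.2 A stopping rule for recall

We use two independent forests with $L'$ tries each. The first determines how much of the second is read.

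**Algorithm 1.** For $i=K,\dots,0$ and $j=1,\dots,L'$:

1. Read $S_{i,j}(q)$ in the first forest. If $i=0$, return the $k$ closest points.
2. If at least $m$ points have been seen, let $y_1,\dots,y_m$ be the closest, in order, and test whether
$$\sum_{s\le m}e^{-jp(q,y_s)^i}+\Delta\,e^{-jp(q,y_m)^i}\le\Delta.\tag{2}$$
3. If the test passes, read $S_{i,1}(q),\dots,S_{i,j}(q)$ in the second forest. Return the $k$ closest points seen, padded arbitrarily if necessary.

**Lemma 4.** *Algorithm 1 has the recall guarantee.*

*Proof.* Condition on the first forest. At depth 0 the answer is exact, so suppose the test passes at $(i,j)$. If $y_m$ is among $x_1,\dots,x_k$, then so are all the $y_s$, and at least $m$ true neighbors are returned.

Otherwise $p_s\ge p(q,y_s)$ for $s\le m$, and $p_s\ge p(q,y_m)$ for $m<s\le k$. The second forest then misses at most $\sum_{s\le k}e^{-jp_s^i}$ true neighbors in expectation. By (2) this is at most $\Delta$. ∎

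The following bounds are proved in Appendix A. The algorithm does not need to know $u$.

**Theorem 5.** *Let $1\le u\le\Delta$.*

*(a) At depth 1 with unlimited tries, Algorithm 1 takes expected time $O\big(\frac\Delta u\,j_uC(1)\big)$.*

*(b) Let $0<\beta\le1/2$, $z=1+\lceil2(\Delta+1)\ln(1/\beta)/u\rceil$ and $L'\ge zL$. Conditioned on an event of probability at least $1-\beta$, the expected time is $O(z\cdot REC_u(L,K)+L'(K+k))$.*

## 4 Synthetic Datasets

Our black-box bounds use sets under Jaccard distance with MinHash [6], whose collision probability is the Jaccard similarity.

**Construction.** A *group* $g$ is a finite multiset of positive rationals. Its largest member $\lambda_g$ is its *rate*. Given several groups, let $W$ be a common denominator and let $D$ be a positive integer.

For every group $g$ and every $c\in\{1,\dots,D\}$, take a block $U_{g,c}$ of $\lambda_gW$ elements, with all blocks disjoint. For each member $p$ of $g$, the first $pW$ elements of $U_{g,c}$ form a data point.

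A query is specified by a set $G$ of groups with total rate at most 1, and an index $\sigma(g)$ for every group. It is the union of the blocks $U_{g,\sigma(g)}$ for $g\in G$, padded to size $W$ with elements outside all blocks. Its nonzero collision probabilities are exactly the members of the groups in $G$.

We choose $\sigma$ uniformly and write $\Pr_G$ for the resulting probabilities. By averaging, a lower bound on cost under $\Pr_G$ holds for some fixed query.

The hash values of the data depend only on the random order within each block. Independently of these orders, the first element of $q$ lies in $U_{g,\sigma(g)}$ with probability $\lambda_g$, for $g\in G$. We then say that the evaluation *reveals* $g$. Otherwise $q$ collides with no data point, an outcome we denote by $\bot$.

**Blind runs.** Fix a budget $(t,b)$. The *blind run* of an index differs from the real run in two ways:

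- Every distance to a point of a group not yet revealed is answered by 1.
- The run is aborted when it attempts to evaluate more than $t$ hash functions or compute more than $b$ distances.

The run is *lucky* if it asks about or returns a point of $U_{g,\sigma(g)}$ while $g$ is unrevealed, whether or not $g\in G$. It is *bad* if it is lucky or aborted.

The outcomes of successive new hash evaluations are independent and identically distributed. Draw $t$ of them in advance and call this sequence the *pattern*. The blind run is a function of the pattern and of independent randomness: $\sigma$, the hash values of the data, and the index's coins. This function does not depend on $G$.

**Lemma 6.** *(a) The blind run is lucky with probability at most $(b+k)/D$. If it is not lucky, it agrees with the real run until it ends. Hence the real run exceeds the budget with probability at least $\Pr_G[\mathrm{bad}]-(b+k)/D$.*

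*(b) Suppose $G$ has total rate at most $1/4$, $g\notin G$ and $\lambda_g\le3/8$. Every pattern is at least $e^{-3t\lambda_g}$ times as likely under $G\cup\{g\}$ as under $G$.*

*Proof.* (a) While $g$ is unrevealed, $\sigma(g)$ is independent of the blind run's history. So each of the at most $b+k$ points asked about or returned is lucky with probability at most $1/D$. All other distance answers are correct.

(b) Let $p_\bot\ge3/4$ be the probability of $\bot$ under $G$. A pattern that is possible under $G$ has its probability multiplied by at least $(1-\lambda_g/p_\bot)^t$. Now use $1-x\ge e^{-2x}$ for $x\le1/2$. ∎

## 5 Lower Bounds

We address three questions. Can (1) or PUFFINN's stopping rule be improved under the per-neighbor guarantee (Section 5.1)? Can Theorem 5 be improved (Section 5.2)? Does a gap remain when the index can exploit geometry (Section 5.3)?

### 5.1 The Per-Neighbor Guarantee

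An index that has not yet seen $k$ close points cannot stop early. The next lemma shows that it also has trouble telling whether one more close group exists.

**Lemma 7.** *Consider a black-box index with the per-neighbor guarantee. Let $G$ have total rate at most $1/4$, and let $*\notin G$ be a group with a single member $p^*\le3/8$. Suppose $\delta':=\delta e^{3tp^*}\le1$.*

*(a) If the groups of $G$ have fewer than $k$ members that are at least $p^*$, then $\Pr_G[\mathrm{bad}]\ge1-\delta'$.*

*(b) Suppose $G$ contains $a$ groups of rate at most $\lambda$, and removing any one of them makes (a) applicable. Then*

$$\Pr\nolimits_G[\mathrm{bad}]\ge\frac{(1-\delta')^2\,e^{-2t\lambda^2}}{1+e^{t\lambda}/a}.$$

*Proof.* (a) Under $G\cup\{*\}$, the point $U_{*,\sigma(*)}$ is among the $k$ nearest. If the pattern avoids $*$ and the blind run is not bad, the real run does not return this point. Lemma 6(b) gives $\delta\ge e^{-3tp^*}\Pr_G[\text{not bad}]$.

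(b) For each of the $a$ groups $g$, let $R_g$ be the likelihood ratio of the pattern under $G\setminus\{g\}$ relative to $G$. Let $R$ be their average. By (a), $\mathrm E_G[R\,\mathbf 1_{\rm bad}]\ge1-\delta'$.

For one evaluation, the ratio is 0 on outcome $g$, is $1+\lambda_g/p_\bot$ on $\bot$, and is 1 otherwise. Therefore

$$\mathrm E_G[R_gR_{g'}]=\big(1+\lambda_g\mathbf 1_{g=g'}+\lambda_g\lambda_{g'}/p_\bot\big)^t.$$

It follows that $\mathrm E_G[R^2]\le e^{2t\lambda^2}(1+e^{t\lambda}/a)$. Apply Cauchy–Schwarz to $R\,\mathbf 1_{\rm bad}$. ∎

**Theorem 8.** *Let $0<\delta\le1/4$, $k\ge2$ and $\gamma=\delta+12\delta^2$. There are $L$ and $\zeta=\zeta(\delta)>0$ such that, for infinitely many $n$, some dataset of $n$ sets has the following property. Every black-box index with the per-neighbor guarantee and at most $L$ MinHash functions has a query with $OPT(L,1,k,\gamma/k)\le2L$ on which it computes more than $\zeta n/(4k)$ distances with probability at least $\delta+\zeta$.*

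Conditioned on any event of probability $1-\delta$, the expected time thus grows linearly in $n$, while $OPT+L(K+k)$ stays fixed. So (1) fails with $\gamma/k$ in place of $\delta/k$.

*Proof.* Let $G$ consist of $k$ singleton groups of rate $p$. Put $p^*=p^2$ and $t=L=\lceil\ln(k/\gamma)/p\rceil$. As $p\to0$, the bound of Lemma 7(b), with $a=k$ and $\lambda=p$, tends to $(1-\delta)^2\gamma/(1+\gamma)$. This exceeds $\delta$, because

$$(1-\delta)^2\gamma-\delta(1+\gamma)=\delta^2(9-35\delta+12\delta^2)>0.$$

Write the limit as $\delta+3\zeta$, and fix a rational $p\le1/(4k)$ for which the bound is at least $\delta+2\zeta$.

Take $b=\lfloor\zeta D\rfloor-k$. By Lemma 6(a), the real run exceeds the budget with probability at least $\delta+\zeta$. It has only $L$ hash functions, so it then computes more than $b$ distances. Since $n=(k+1)D$, we have $b\ge\zeta n/(4k)$ for large $D$. Finally, $OPT(L,1,k,\gamma/k)\le L(1+kp)\le2L$. ∎

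The next theorem matches Lemma 3 profile by profile.

**Theorem 9.** *Let $0<\delta\le1/4$ and $N\ge k$. Let $p_1\ge\dots\ge p_N>0$ be rationals with sum at most $1/4$, and let $D\ge10k$. There is a dataset of $(N+1)D$ sets on which every black-box MinHash index with the per-neighbor guarantee has a query such that:*

- *its nonzero collision probabilities are $p_1,\dots,p_N$;*
- *with probability at least $1/3$, the index evaluates more than $T/180$ hash functions or computes more than $D/10-k$ distances.*

For $D\ge10(T+k)$ the expected time is $\Omega(T)$. PUFFINN's rule takes $O(T)$ on every query with this profile.

*Proof.* Put

$$\tau=T/6,\qquad\theta=\ln(1/\delta)/\tau,\qquad t=\lfloor\tau/30\rfloor,\qquad b=\lfloor D/10\rfloor-k.$$

We will partition $p_1,\dots,p_N$ into the groups of $G$ and choose $p^*\le\theta$. Then $\delta'\le\delta^{0.9}<0.29$. By Lemma 6(a), it suffices to show $\Pr_G[\mathrm{bad}]\ge0.434$. Let $r$ be the number of indices with $p_s\ge\theta$.

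*Case $r<k$.* Use singleton groups and a rational $p^*\in(p_k,\min\{\theta,3/8\}]$. Lemma 7(a) gives $\Pr_G[\mathrm{bad}]\ge0.71$.

*Case $r\ge k$.* Put $w=r-k+1$ and choose a rational $p^*\in(p_{r+1},\theta]$, where $p_{N+1}=0$. For $g=1,\dots,\lfloor r/w\rfloor$, let group $g$ consist of the $p_s$ with $r-gw<s\le r-(g-1)w$. All remaining numbers are singletons. The rates $\lambda_1,\lambda_2,\dots$ are non-decreasing. Removing any numbered group leaves exactly $k-1$ members that are at least $p^*$.

We claim that some numbered group $a$ satisfies $a\ge2e^{\tau\lambda_a}$. Suppose not, so that $e^{-\tau\lambda_g}<2/g$ for every $g$. The members of group $g+1$ are at least $\lambda_g$. The fewer than $w$ ungrouped numbers among $p_1,\dots,p_r$ are at least the last rate. Hence

$$\sum_{s\le r}e^{-2\tau p_s}\le w\Big(1+\sum_{g\ge1}4/g^2\Big)<8w.$$

Since $e^{-\tau p_s}\le\delta$ for $s\le r$, we get $\sum_{s\le r}e^{-5\tau p_s}<8\delta^3w<\delta w$. This gives $T\le5\tau$, a contradiction.

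Apply Lemma 7(b) to groups $1,\dots,a$ with $\lambda=\lambda_a$. Write $x=\tau\lambda\ge\ln4$. Then

$$e^{t\lambda}/a\le\tfrac12e^{-29x/30}<0.14.$$

Also $a\theta\le1/4$, so $\tau\ge4a\ge8e^x$ and $2t\lambda^2\le x^2e^{-x}/120<0.01$. Thus $\Pr_G[\mathrm{bad}]\ge0.71^2e^{-0.01}/1.14>0.434$. ∎

### 5.2 The Recall Guarantee

Part (a) below matches Theorem 5(a). Part (b) shows that the factor $\Delta/u$ in the memory of Theorem 5(b) is necessary when $\beta<u/(4\Delta)$.

**Theorem 10.** *Let $\delta\le1/2$ and $1\le u\le\Delta/2$. Consider black-box MinHash indexes with the recall guarantee.*

*(a) There is a dataset on which every such index has a query with expected time at least $\frac{\Delta}{100u}\,j_uC(1)$.*

*(b) There is an $L$ such that, for infinitely many $n$, some dataset of $n$ sets has the following property. Every such index with at most $\frac{\Delta}{12u}L$ hash functions has a query with $REC_u(L,1)\le2L$ on which it computes $\Omega(un/(\Delta k))$ distances with probability at least $u/(4\Delta)$.*

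*Proof.* Put $J=\lceil12k\ln k\rceil$, $\lambda=1/(\Delta J)$ and $t_0=\lfloor\Delta J/4\rfloor$. A rational $\eta\in(0,\lambda)$ will be chosen later. We use four groups, each consisting of equal numbers.

| Group | Size | Rate |
|---|---|---|
| $E$ | $m-u$ | $1/(12k)$ |
| $A$ | $\Delta+u$ | $\lambda$ |
| $B$ | $2u$ | $\lambda$ |
| $Z$ | $\Delta+u$ | $\eta$ |

Queries of type 0, A and B use $G=\{E,Z\}$, $\{E,Z,A\}$ and $\{E,Z,B\}$, respectively. Each has $C(1)\le5/4$ and at least $k$ points of positive similarity. So the index must return at least $m$ such points in expectation.

For type A and $j=3uJ$,

$$\sum_{s\le k}e^{-jp_s}\le1+(\Delta+u)e^{-3u/\Delta}\le1+\Delta-u,$$

since $\ln\frac{1+x}{1-x}\le3x$ for $x\le1/2$. Hence $j_u\le3uJ$.

For type B and $j=\lceil\Delta J\ln k\rceil$, the groups $E$ and $B$ contribute at most 1 to the sum. The other neighbors contribute at most $\Delta-u$. Hence $j_u\le\lceil\Delta J\ln k\rceil$, whatever $\eta$ and $D$ are.

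(a) Let $M=\frac{\Delta}{80u}\lceil\Delta J\ln k\rceil$, $\xi=1/(100k)$ and $H=\lceil M/\xi\rceil$. Choose $\eta$ and $D$ with $H\eta\le\xi$ and $(H+k)/D\le\xi$, and use the budget $(H,H)$. Suppose an index violates the claim, so its expected time on type B is at most $M$.

On type B, each of the following events has probability at most $\xi$: the real run takes time more than $H$; the blind run is lucky; the pattern contains $Z$. Outside these events, the index returns at most $m-u$ points of positive similarity, or $m+u$ if it reveals $B$. If $\varphi$ is the probability that the blind run reveals $B$, then

$$m\le m-u+2u\varphi+3k\xi,$$

so $\varphi\ge0.485$.

The groups $A$ and $B$ have equal rates, so the blind runs on the two types can be coupled to agree until that group is revealed. On type A the blind run therefore reveals $A$ with probability $\varphi$. It does so within $t_0$ evaluations with probability at most $t_0\lambda\le1/4$.

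Hence the real run makes more than $t_0$ evaluations with probability at least $0.485-0.25-\xi>1/5$. Its expected time is at least $\Delta J/20$. This exceeds $\frac{\Delta}{100u}\cdot3uJ\cdot\frac54$, a contradiction.

(b) Put $L=3uJ$, so that the index has at most $t_0$ hash functions and type A has $REC_u(L,1)\le2L$. Let $\xi=u/(50\Delta)$ and choose $\eta$ with $t_0\eta\le\xi$. Use the budget $(t_0,b)$ with $b=\lfloor\xi D\rfloor-k$.

On type 0, the index returns at most $m-u$ points of positive similarity unless the blind run is bad or the pattern contains $Z$. It never returns more than $k$. So the blind run is bad with probability at least $u/(\Delta+u)-\xi$.

By Lemma 6, the real run on type A exceeds the budget with probability at least

$$e^{-3/4}\Big(\frac{2u}{3\Delta}-\xi\Big)-\xi\ge\frac{u}{4\Delta}.$$

It then computes more than $b$ distances. Since $n\le3kD$, the claim follows for large $D$. ∎

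### 5.3 Angular Distance

We now let the index inspect the query freely. Points lie in $\{-1,1\}^d$, scaled to the unit sphere.

A *list index* draws sets $F_1,\dots,F_M$ independently of the data, with $M\le\exp(n^{o(1)})$, and stores the lists $S\cap F_\ell$. It has *replication* $L'$ if every point of the cube lies in at most $L'$ sets in expectation. The query algorithm knows $q$ and $n$, and chooses lists adaptively. It scans each chosen list in full, at cost one plus its length. It has no other access to $S$ and returns at most $k$ points, all of them scanned.

This model includes multi-probing and data-independent asymmetric filters.

**Theorem 11.** *Fix $0<\varepsilon<\kappa\le1/8$ and a rational $\delta\in(0,1/2]$. Let $k=n^{\kappa+o(1)}$ with $\delta k$ an integer, $d=\lceil\log^2n\rceil$ and $K=\lceil\log n/\log d\rceil$. Define $REC$ using cross-polytope LSH. There is an $L=n^{1/2+o(1)}$ such that, for large $n$, every list index with replication $n^{1/2+o(1)}$ and the recall guarantee has an instance on which its expected time exceeds $n^{\kappa-\varepsilon}REC_1(L,K)$.*

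The proof, in Appendix B, plants the groups of Theorem 10 in a random dataset.

### 5.4 Summary

Under the per-neighbor guarantee, both the term $\delta/k$ and the stopping rule of PUFFINN are essentially optimal in the black-box model. Under the recall guarantee, the rule can be improved from an unbounded ratio to $\Theta(\delta k)$ at a fixed depth, and no further.

The black-box instances use depth 1 and large query sets, and they do not constrain algorithms that read the elements of the query. The instances for Theorems 9–11 may contain repeated points. We do not know whether Theorem 11 extends to data-dependent indexes.

## A Proof of Theorem 5

Let $(i^*,j^*)$ be a feasible tuned search. Put $f_s=\exp(-j^*p_s^{i^*})$, so that $\sum_{s\le k}f_s\le\Delta+1-u$. Let $\pi=u/(2\Delta+2)$.

The $f_s$ are non-decreasing, so $(\Delta+1)f_m\le\Delta+1-u$ and $f_m\le1-2\pi$. Let $r$ be the largest index in $[m,k]$ with $f_r\le1-\pi$. Then

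$$\sum_{s\le r}f_s\le\Delta+1-u-(k-r)(1-\pi)\le(r-m+1)-\frac u2\le(1-\pi)(r-m+1).\tag{3}$$

**When the test passes.** Take $\beta$ and $z$ as in part (b), so that $(1-\pi)^{z-1}\le\beta\le1/2$. Consider a step $(i,j)$ with $i\ge i^*$ and $jp_r^i\ge zj^*p_r^{i^*}$. For $s\le r$ we have $p_s\ge p_r$, and therefore

$$e^{-jp_s^i}\le f_s^z\le\beta f_s.$$

By (3) and Markov's inequality, the first $j$ buckets at depth $i$ contain $m$ of $x_1,\dots,x_r$ with probability at least $1-\beta$. In that event, if the algorithm reaches this step, all of $y_1,\dots,y_m$ are among these points. The left side of (2) is then at most $\beta\sum_{s\le r}f_s+\beta\Delta\le\Delta$. So the algorithm stops no later than $(i,j)$ with probability at least $1-\beta$.

**Part (a).** Take $i=i^*=1$, $j^*=j_u$ and $j=zj_u$. The preceding bound holds for every $\beta\le1/2$, so the expected number of tries is $O(j_u\Delta/u)$. Wald's identity bounds the cost in the first forest. The second forest is independent of the number of tries and has the same expected cost.

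**Part (b).** Let $(i^*,j^*)$ attain $REC_u(L,K)$, and put $J_i=zj^*p_r^{i^*-i}$. Since $J_{i^*}\le L'$, there is a largest $i'\in[i^*,K]$ with $J_{i'}\le L'$. Put $j'=\lceil J_{i'}\rceil\le\min\{L',2J_{i'}\}$. With probability at least $1-\beta$ the algorithm stops by step $(i',j')$.

In that event it reads, in each forest, only points from the first $j'$ buckets at depth $i'$ and, if $i'<K$, from the $L'<J_{i'+1}$ buckets at depth $i'+1$.

For $s>r$ and $i\ge i^*$ we have $J_ip_s^i\le zj^*p_s^{i^*}$. These points therefore contribute at most $3z\cdot REC_u(L,K)$ collisions per forest in expectation. The points $x_1,\dots,x_r$ and the hash evaluations cost $O(L'(K+k))$. Conditioning on an event of probability at least $1/2$ at most doubles the expectation. ∎

## B Proof of Theorem 11

Write $\rho(\alpha)=(1-\alpha)/(1+\alpha)$. We use two published results.

- **Cross-polytope LSH** [3, Theorem 1]. With a Gaussian matrix as the rotation, unit vectors with fixed inner product $\alpha\in(-1,1)$ collide with probability $d^{-\rho(\alpha)+o(1)}$.
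- **Two-function hypercontractivity** [12, Chapter 10]. If $q,y$ are uniform $\alpha$-correlated points of the cube and $0\le\alpha\le1$, then $\mathrm E[g(q)f(y)]\le\|g\|_{1+\alpha}\|f\|_{1+\alpha}$.

The collision probability is a sum of Gaussian noise stabilities, hence a power series in $\alpha$ with nonnegative coefficients. So the first estimate also holds for inner products $\alpha+o(1)$ when $\alpha>0$, and holds as an upper bound when $\alpha=0$.

**Instances.** Choose $q$ and $n-k$ background points independently and uniformly. Choose $y_E,y_A,y_Z$ independently given $q$, with the correlations below. Add them to the dataset with multiplicities that depend on the type.

| Point | $\alpha$ | $\rho(\alpha)$ | Copies in type A | Copies in type B |
|---|---|---|---|---|
| $y_E$ | $3/5$ | $1/4$ | $m-1$ | $m-1$ |
| $y_A$ | $1/3$ | $1/2$ | $\Delta+1$ | $2$ |
| $y_Z$ | $1/19$ | $9/10$ | $0$ | $\Delta-1$ |

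By Hoeffding's inequality, all inner products with $q$ are within $\log^{-1/4}n$ of their means, except with probability $n^{-\omega(1)}$. Call such instances *typical*. On them the planted copies are the $k$ nearest neighbors.

**Tuned cost.** On a typical instance, a planted point collides with $q$ at depth $K$ with probability $n^{-\rho(\alpha)+o(1)}$. A background point does so with probability at most $n^{-1+o(1)}$. Thus $C(K)=n^{o(1)}$. Put $P=p(q,y_A)^K=n^{-1/2+o(1)}$.

For type A, $j=\lceil4/(\Delta P)\rceil=n^{1/2-\kappa+o(1)}$ is feasible, because

$$\sum_{s\le k}e^{-jp_s^K}\le o(1)+(\Delta+1)e^{-4/\Delta}\le\Delta.$$

For type B, $j=\lceil(\ln k)/P\rceil$ is feasible, because the sum is at most $1+(\Delta-1)$. Let $L=n^{1/2+o(1)}$ bound both choices on all typical instances. On every instance, depth 0 gives $REC_1\le n\lceil\ln k\rceil$.

Suppose an index violates the theorem. Averaging over instances, its expected time is at most $n^{1/2-\varepsilon+o(1)}$ on type A and $n^{1/2+\kappa-\varepsilon+o(1)}$ on type B.

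**Claim.** *Let $y$ be a planted point with correlation $\alpha$, and put $\rho=\rho(\alpha)$ and $\nu=\alpha/(1+\alpha)$. The probability that the index scans a list containing $y$ within total cost $H$ is at most*

$$1/n+n^{-\rho+o(1)}H^{1-\nu}(L')^{\nu}.$$

*Proof.* Fix the sets $F_\ell$, and let $a_\ell$ be their densities in the cube. Put $\Lambda=8\ln(Mn)=n^{o(1)}$. By Chernoff's bound and a union bound, with probability at least $1-1/n$ every set satisfies

$$(n-k)a_\ell\le\Lambda\,(1+\text{number of background points in }F_\ell).$$

Fix such a background. Run the algorithm with all copies of $y$ deleted from the lists, and stop it before its cost exceeds $H$. This run makes the same choices as the real run, up to and including the first list containing $y$. Given $q$, it is independent of $y$.

Let $g_\ell(q)\in[0,1]$ be the conditional probability that this run scans list $\ell$, and put $b_\ell=\mathrm E\,g_\ell$. The cost bound gives

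$$\sum_\ell b_\ell\le H,\qquad\sum_\ell a_\ell b_\ell\le\frac{\Lambda H}{n-k}.$$

By hypercontractivity, the probability in the claim is at most $\sum_\ell(a_\ell b_\ell)^{1/(1+\alpha)}$. Since $\rho+\nu=1/(1+\alpha)$ and $\rho+2\nu=1$, Hölder's inequality bounds this by

$$\Big(\sum_\ell a_\ell b_\ell\Big)^{\rho}\Big(\sum_\ell a_\ell\Big)^{\nu}\Big(\sum_\ell b_\ell\Big)^{\nu}.$$

Finally, average over the sets, using $\mathrm E\sum_\ell a_\ell\le L'$ and Jensen's inequality. ∎

**The contradiction.** On type A, take $H=n^{1/2-\varepsilon/2}$. By Markov's inequality and the claim, $y_A$ is found with probability $o(1)$.

On type B, take $H=n^{1/2+2\kappa}$. The point $y_Z$ is found with probability at most

$$n^{-\kappa-\varepsilon+o(1)}+1/n+n^{-2/5+2\kappa+o(1)}=o(1/k),$$

where we used $3\kappa<2/5$.

Couple the two types by using the same query, points and coins. Their runs agree until they scan a set containing $y_A$ or $y_Z$. Hence $y_A$ is found with probability $o(1)$ on type B as well. The expected number of true neighbors returned on type B is therefore at most

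$$(m-1)+2\cdot o(1)+\Delta\cdot o(1/k)+k\,n^{-\omega(1)}<m.$$

This contradicts the recall guarantee. ∎
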